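# A Short Proof of Exact Conic Convexification for Neural-Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The central theorem of Li et al. identifies the training of a network with continuous piecewise-polynomial activations with a linear conic program, for both quantized and continuous weights. Its proof invokes two representation theorems, due to Burer and to Burer and Dong. We give a self-contained proof of all five of its assertions from one observation: a nonnegative function with average zero vanishes at every point being averaged. For continuous weights, we place all constraints in a single compact epigraph. No representation theorem is then needed, and the conic program has two linear equations at any depth. For quantized weights, the same observation applies after one sum-of-squares identity. We also show that the compact domain in the continuous statement cannot be required to be a polytope, even for a ReLU network with two weights.

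## 1 Introduction

Training a neural network is a non-convex problem, and quantizing the weights makes it combinatorial as well. An exact convex formulation does not remove this hardness, but it gives access to duality and certified bounds. Li, Wang, Zhu, Gao, Ma, Wei and Wen base their Ising training algorithms on such a formulation. Their Theorem 3 [1] states that a completely positive lift preserves the optimal value and the convex hull of the optimal solutions.

The argument in [1] encodes the network with segment selectors, interpolation coordinates and product variables. It then calls on Burer's theorem [2] for quantized weights and on the theorem of Burer and Dong [3] for continuous weights. All exactness claims about the lift come from these citations.

Burer's theorem has since been explained through faces of the completely positive cone [4, 5]. That explanation applies when the quadratic constraints have a fixed sign on the underlying domain. The product equations of a network do not have this property. The known routes for general constraints [3, 6] therefore have two stages. They rewrite the problem in a conic standard form, and then apply a representation theorem that handles squared linear equations and recession directions. We replace both stages by one inequality,

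$$
\|x\|^2+\text{(largest constraint violation at }x)\le\tau ,
$$

where $\tau$ is one extra variable. If $\tau=\|x\|^2$ holds on average, then no point in the average violates any constraint.

The paper contributes the following.

- *One argument for both regimes.* A three-line lemma gives feasibility, the optimal value and the optimal set. The continuous case uses no conic standard form, slack variables, squared equations or recession analysis. The quantized case adds only Burer's sum-of-squares computation, specialized to bounded problems.
- *One encoding for all degrees.* A telescoping formula replaces the one-hot selectors and interpolation coordinates. For quantized weights we obtain linear constraints at every degree, as the completely positive lift requires.
- *The scope of the continuous statement.* The theorem in [1] speaks of a compact domain, while the surrounding text calls that domain polyhedral. We prove the theorem with an explicit compact domain and show that the polyhedral reading is false.

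The individual devices are classical. Supplementary Section S1 credits them and compares the proofs.

## 2 Results

### 2.1 Framework overview

Let $\theta$ collect the weights and biases, ranging over a nonempty compact set $\Theta$, and let $E(\theta)$ be the empirical risk. We assume only that $E$ is computed from $\theta$ by finitely many affine operations, products, and continuous piecewise-polynomial functions of one variable with finitely many pieces. This covers every depth and width, with the activations and losses of [1].

In the *quantized* case, $\Theta$ is the affine image of a set of bit vectors $\delta$ defined by linear equations. One-hot codes put any finite codebooks in this form.

Throughout, "quadratic" means a polynomial of degree at most two, and $f$ is a quadratic objective. The mixed-binary normal form is

$$
\mathcal P_{\rm QCBO}:\quad \min_{u\in F} f(u),\qquad
F=\{u\in L: u_i\in\{0,1\}\ (i\in\mathcal B)\},\qquad
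L=\{u\in\mathbb R^p_+:Au=b\}.
$$

As in [1], $F$ is nonempty and compact, and $u_i\le1$ on $L$ for $i\in\mathcal B$. The last condition is enforced there by complement equations $u_i+s_i=1$.

The continuous normal form is

$$
\mathcal P_{\rm QCQP}:\quad \min_{(x,\tau)\in F} f(x),\qquad
F=\{(x,\tau): x\in D,\ g_1(x)\le0,\dots,g_m(x)\le 0,\ \tau=\|x\|^2\}.
$$

Here $D\subset\mathbb R^{p-1}$ is compact, the $g_k$ are quadratic, and $F\ne\varnothing$. An equation is written as two inequalities. The auxiliary variable $\tau$ places no restriction on $x$, so this form includes every feasible quadratically constrained quadratic program on a compact domain.

We call a problem an *exact encoding* of training if an affine map $y\mapsto\theta(y)$ sends its feasible set onto $\Theta$, and its objective equals $E(\theta(y))$ at every feasible $y$.

**Proposition 1 (Exact encoding).** *Training has an exact encoding of the form $\mathcal P_{\rm QCQP}$ in which $D$ is the product of $\Theta$ and a box. Quantized training also has an exact encoding of the form $\mathcal P_{\rm QCBO}$.*

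The theorem below holds for every instance of either normal form. It thus applies to the instances built in [1] as well as to those of Proposition 1.

### 2.2 Convex formulation of training

For $y\in\mathbb R^p$ and $S\subset\mathbb R^p$, put

$$
\phi(y)=\begin{bmatrix}y\\1\end{bmatrix}\begin{bmatrix}y\\1\end{bmatrix}^{\top},
\qquad
H(S)=\operatorname{conv}\{\phi(y):y\in S\}.
$$

For a quadratic $q$, let $\widehat q$ be the symmetric matrix with $\langle\widehat q,\phi(y)\rangle=q(y)$.

**Quantized weights.** Let $\mathcal C^*_{p+1}$ be the completely positive cone, consisting of finite sums of matrices $zz^\top$ with $z\in\mathbb R^{p+1}_+$. With $a_k^\top$ denoting the rows of $A$, the program of [1] is

$$
\begin{aligned}
\mathcal P_{\rm CPP}:\quad \min\ &\langle\widehat f,X\rangle\\
\text{s.t. }\ &X=\begin{bmatrix}\Lambda&u\\u^\top&1\end{bmatrix}\in\mathcal C^*_{p+1},\\
&a_k^\top u=b_k,\quad a_k^\top\Lambda a_k=b_k^2\quad\text{for all }k,\\
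&\Lambda_{ii}=u_i\quad(i\in\mathcal B).
\end{aligned}
$$

We write $\pi_u(X)=u$.

**Continuous weights.** Multiply each $g_k$ by a positive constant so that $\|x\|^2+g_k(x)$ is convex. Set

$$
v(x)=\max\{0,g_1(x),\dots,g_m(x)\},
$$

choose any $R\ge\max_{x\in D}\|x\|^2$, and define

$$
\mathcal K=\{(x,\tau): x\in D,\ \ \|x\|^2+v(x)\le\tau\le R\}. \tag{1}
$$

This set is compact. It is convex whenever $D$ is convex, because $\|x\|^2+v(x)$ is a maximum of convex functions. Testing membership only requires testing $x\in D$ and evaluating the given quadratics.

As in [1], let $\mathcal C^*(\mathcal K)$ be the closed convex cone generated by $\phi(\mathcal K)$. With $h(x,\tau)=\tau-\|x\|^2$, the conic program is

$$
\mathcal P_{\rm GCPP}:\quad
\min\bigl\{\langle\widehat f,X\rangle : X\in\mathcal C^*(\mathcal K),\ \ X_{p+1,p+1}=1,\ \ \langle\widehat h,X\rangle=0\bigr\}.
$$

**Theorem 1 (Exact conic convexification; Theorem 3 of [1]).** *Write $p^*$ for optimal values.*

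1. *For quantized weights:*
   - *(a) $p^*_{\rm QCBO}=p^*_{\rm CPP}$;*
   - *(b) $\pi_u(\operatorname{Argmin}\mathcal P_{\rm CPP})=\operatorname{conv}(\operatorname{Argmin}\mathcal P_{\rm QCBO})$;*
   - *(c) each extreme point of $\operatorname{Argmin}\mathcal P_{\rm CPP}$ equals $\phi(u^\star)$ for some $u^\star\in\operatorname{Argmin}\mathcal P_{\rm QCBO}$.*
2. *For continuous weights:*
   - *(a) $p^*_{\rm QCQP}=p^*_{\rm GCPP}$;*
   - *(b) $\operatorname{Argmin}\mathcal P_{\rm GCPP}=H(\operatorname{Argmin}\mathcal P_{\rm QCQP})$.*

Deleting the row and column of $\tau$ in 2(b) gives the same identity in the variables $x$ alone.

### 2.3 The choice of domain

Part 2 depends on a suitable choice of $\mathcal K$ and of the linear equations. If one takes a box and lifts each quadratic equation directly, even the optimal value can be wrong (Supplementary Section S2.1). The next result shows that no other polytope and no other equations can rescue 2(b).

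**Proposition 2 (Polytopes do not suffice).** *Consider the network $\xi\mapsto w_2\max\{0,w_1\xi\}$ with $(w_1,w_2)\in[\frac12,2]^2$, the single sample $(1,1)$, and squared loss. Let $S$ be the set of minimizers of an exact encoding. Suppose $S$ contains an arc $\gamma(t)$, with $t$ in a nonempty open interval, whose coordinates are rational functions of $t$ and whose weights are $(t,1/t)$. Then there is no polytope $\mathcal K$ for which $H(S)$ is the intersection of $\mathcal C^*(\mathcal K)$ with an affine subspace.*

The optimal set of a linear program over $\mathcal C^*(\mathcal K)$ with equality constraints is such an intersection. The arc exists for the encodings of [1] and of Proposition 1: on an interval where the selector bits are constant, every variable is a polynomial in the weights.

Proposition 2 is proved in Supplementary Section S2.2. It is not used in the proof of Theorem 1.

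## 3 Methods

### 3.1 Averaging

**Lemma 1.** *Suppose a quadratic $q$ attains its minimum $\mu$ over $S$, and let $S_0$ be its set of minimizers. Then $\langle\widehat q,X\rangle$ has minimum $\mu$ over $H(S)$, and its set of minimizers is $H(S_0)$.*

**Proof.** Write $X=\sum_j\lambda_j\phi(y_j)$ with $y_j\in S$, $\lambda_j>0$ and $\sum_j\lambda_j=1$. Then

$$
\langle\widehat q,X\rangle-\mu=\sum_j\lambda_j\bigl(q(y_j)-\mu\bigr).
$$

This is nonnegative, and it is zero exactly when every $y_j$ lies in $S_0$. $\square$

### 3.2 Proof of Theorem 1

We first show that each conic program has feasible set $H(F)$.

**Continuous weights.** For any nonempty compact $\mathcal K$,

$$
\{X\in\mathcal C^*(\mathcal K):X_{p+1,p+1}=1\}=H(\mathcal K). \tag{2}
$$

Indeed, a matrix $X$ on the left is a limit of matrices $t_\nu Z_\nu$ with $t_\nu\ge0$ and $Z_\nu\in H(\mathcal K)$. The corner entries give $t_\nu\to1$, so $Z_\nu\to X$. The set $H(\mathcal K)$ is the convex hull of a compact set in finite dimension, so it is closed and contains $X$. The reverse inclusion is immediate.

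By (1), we have $h\ge v\ge0$ on $\mathcal K$. A zero of $h$ in $\mathcal K$ therefore has $v(x)=0$ and $\tau=\|x\|^2$, and lies in $F$. Conversely, $F\subset\mathcal K$ and $h=0$ on $F$. By (2) and Lemma 1 with $q=h$, the feasible set of $\mathcal P_{\rm GCPP}$ is $H(F)$.

**Quantized weights.** The feasible set of $\mathcal P_{\rm CPP}$ is convex and contains $\phi(F)$, so it contains $H(F)$. Conversely, write a feasible matrix as

$$
X=\sum_j\begin{bmatrix}d_j\\t_j\end{bmatrix}\begin{bmatrix}d_j\\t_j\end{bmatrix}^\top,
\qquad d_j\ge0,\quad t_j\ge0,\quad \sum_jt_j^2=1.
$$

For each row $k$,

$$
\sum_j(a_k^\top d_j-b_kt_j)^2=a_k^\top\Lambda a_k-2b_k\,a_k^\top u+b_k^2=0. \tag{3}
$$

Hence $Ad_j=t_jb$ for every $j$.

If $t_j=0$, the ray from a point of $F$ in direction $d_j$ stays in $L$. Its coordinates in $\mathcal B$ stay in $[0,1]$, so they are constant. The ray thus stays in the bounded set $F$, which forces $d_j=0$. Consequently,

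$$
X=\sum_{t_j>0}t_j^2\,\phi(d_j/t_j)\in H(L).
$$

The quadratic $q(y)=\sum_{i\in\mathcal B}y_i(1-y_i)$ is nonnegative on $L$, and its zero set there is $F$. Since $\langle\widehat q,X\rangle=\sum_{i\in\mathcal B}(u_i-\Lambda_{ii})=0$, Lemma 1 gives $X\in H(F)$.

**Optimal solutions.** Apply Lemma 1 to $f$ on the nonempty compact set $F$. In both cases the conic program has value $\min_F f$ and optimal set $H(\operatorname{Argmin}_F f)$. This proves 1(a), 2(a) and 2(b). Applying the linear map $\pi_u$ gives 1(b). An extreme point of the convex hull of a set belongs to that set, which gives 1(c). $\square$

### 3.3 Proof of Proposition 1

**Removing the breakpoints.** Let $\sigma$ have breakpoints $M_1<\dots<M_n$ and successive polynomial pieces $\sigma_0,\dots,\sigma_n$. For each evaluation $\sigma(z)$ in the computation of $E$, introduce bits $\beta_1,\dots,\beta_n$ subject to

$$
(2\beta_i-1)(z-M_i)\ge0. \tag{4}
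$$

Such bits always exist, and every choice satisfies

$$
\sigma(z)=\sigma_0(z)+\sum_{i=1}^n\beta_i\bigl(\sigma_i(z)-\sigma_{i-1}(z)\bigr). \tag{5}
$$

Indeed, $\beta_i=1$ if $z>M_i$, and $\beta_i=0$ if $z<M_i$. If $z=M_i$, the coefficient of $\beta_i$ vanishes by continuity. The sum therefore telescopes to the active piece.

After substituting (5), the risk and the left sides of (4) are computed from $(\theta,\beta)$ by affine operations and products alone.

**Continuous weights.** Give each product its own variable, through an equation $\omega=\ell\ell'$ with $\ell,\ell'$ affine in earlier variables. The objective and the constraints (4) become affine. Impose $\beta_i^2=\beta_i$ on the bits. On the feasible set every variable is a polynomial in $(\theta,\beta)$, and hence is bounded. Taking $D$ to be $\Theta$ times a sufficiently large box and appending $\tau$ gives $\mathcal P_{\rm QCQP}$.

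**Quantized weights.** The risk and the left sides of (4) are now polynomials in the bits $(\delta,\beta)$. Expand them into monomials, and compute each monomial one factor at a time. Every product equation then reads $\omega=\eta\ell$, where $\eta$ is a bit and $|\ell|\le C$ on the feasible set for some constant $C$. Replace it by the linear inequalities

$$
|\omega|\le C\eta,\qquad |\omega-\ell|\le C(1-\eta). \tag{6}
$$

These hold at every feasible point, and they imply $\omega=\eta\ell$ for both values of $\eta$.

Finally, translate the continuous variables to make them nonnegative, give every variable a valid upper bound (equal to $1$ for bits), and add a nonnegative slack to each inequality. The result has the form $\mathcal P_{\rm QCBO}$. $\square$

**Size.** The continuous encoding is linear in the length of the computation after substituting (5). For piecewise-linear activations and losses, the quantized encoding needs no expansion into monomials. Once each weight is written in terms of its code bits, every product already has a bit as a factor. Each sample then costs a constant number of variables per weight bit and per breakpoint test, as in [1]. For higher degrees, the expansion has polynomial size at fixed depth and degree, but can be very large for deep networks. Theorem 3 of [1] asserts no size bound.

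## 4 Conclusion

Both halves of the convexification theorem have the same explanation. A feasible matrix is an average of rank-one lifts over a domain, and a quadratic that is nonnegative on this domain vanishes exactly at the valid network configurations. For quantized weights, the domain is the linear relaxation and the quadratic is $\sum_{i\in\mathcal B}u_i(1-u_i)$. For continuous weights, the domain is the epigraph (1) and the quadratic is $\tau-\|x\|^2$. As in [1], the result concerns exact representation and does not give an efficient training algorithm.

---

# Supplementary Information

## S1 Extended Related Work

### S1.1 Mixed-Binary Programs

The decomposition of $X$, the argument behind (3), and the use of $u_i(1-u_i)$ are Burer's [2]. Arima, Kim and Kojima [7] merge the constraints into one quadratic equation. Lemma 1 is an elementary form of the exposed-face principle used by Kim, Kojima and Toh [4], and Gabl [5] notes that this principle readily yields the bounded case of Burer's theorem. We claim no new idea for this step. It is included in full so that no citation carries part of the proof.

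### S1.2 General Quadratic Constraints

The closest work is that of Burer and Dong [3], who represent bounded quadratically constrained programs over second-order or semidefinite cones, and of Bai, Mitchell and Pang [6], who reduce to a single non-convex constraint of fixed sign. Our function $h$ is a constraint of that kind. Adding a squared norm to convexify constraints, leaving one reverse convex constraint, is standard in difference-of-convex programming [8].

The lifting theorems behind [3] and [6] are restated in [9, Section 2] and [10, Lemma 3]. The latter paper applies its version to deep linear networks. Both theorems start from an affine section of a cone. They need squared equations to force the terms of a decomposition into that section, and hypotheses to control recession directions.

Our simplification is to put all constraints directly into the compact set (1). Both tasks then disappear, leaving only (2) and Lemma 1. The earlier theorems offer things that ours does not: [3] works over products of standard cones, and [6] allows unbounded feasible sets. Theorem 3 of [1] requires neither.

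### S1.3 Encodings and Obstructions

Formula (5) is the usual truncated-power expansion of a spline, written with indicator bits. The inequalities (6) are a standard bit-product linearization in the style of McCormick [11], whose envelopes are used in [1]. Linearizing monomials in bits is also classical [12]. The idea of examining a lift near a generic point, used in Section S2.2, is borrowed from Scheiderer's work on semidefinite representations [13].

## S2 Failure of Polyhedral Domains (Counterexamples)

### S2.1 Direct lifting can change the optimal value

Take the network $\xi\mapsto(w\xi+1)^2$ with $w\in[-1,1]$, the samples $(1,2)$ and $(-1,2)$, and squared loss. Encode it by

$$
z_\pm=1\pm w,\qquad a_\pm=z_\pm^2,\qquad z_\pm\in[0,2],\qquad a_\pm\in[0,4].
$$

The true loss is

$$
(a_+-2)^2+(a_--2)^2=2(1+w^2)^2\ge2 .
$$

Now consider the two points

$$
(w,z_+,z_-,a_+,a_-)=(1,2,0,2,2)\quad\text{and}\quad(-1,0,2,2,2).
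$$

Both satisfy the bounds and the linear equations, and both have objective zero. Each residual $a_\pm-z_\pm^2$ takes the values $2$ and $-2$ at these points. The average of their lifts therefore satisfies all the lifted equations and has objective zero.

The same two points work for the codebook $w\in\{-1,1\}$. Thus monomial equations such as those in [1, Section S5.3] cannot in general be imposed only on the lifted matrix. Section 3.3 eliminates them in the quantized case, and the domain (1) enforces them in the continuous case.

### S2.2 Proof of Proposition 2

Suppose $H(S)=\mathcal C^*(\mathcal K)\cap\mathcal E$, where $\mathcal K$ is a polytope and $\mathcal E$ is an affine subspace. By (2), $\phi(S)\subset H(\mathcal K)$. Comparing last columns gives $S\subset\mathcal K$.

Describe $\mathcal K$ by finitely many affine inequalities $\ell\ge0$. Each rational function $\ell(\gamma(t))$ is either identically zero or has finitely many zeros. Choose $c$ in the given interval so that all functions of the second kind are positive at $c$. Choose $e>2$ that is not a pole of $\gamma$, and put

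$$
y(s)=(1-s)\gamma(c)+s\gamma(e).
$$

Every defining inequality either vanishes along this line or is strict at $s=0$. Hence $y(s)\in\mathcal K$ for all sufficiently small $|s|$.

For $0<\varepsilon<1$, let $s_\pm=\varepsilon\pm\sqrt{\varepsilon(1-\varepsilon)}$. These two numbers have mean $\varepsilon$ and mean square $\varepsilon$. Since $\phi(y(s))$ is quadratic in $s$,

$$
X:=(1-\varepsilon)\,\phi(\gamma(c))+\varepsilon\,\phi(\gamma(e))
=\tfrac12\phi(y(s_+))+\tfrac12\phi(y(s_-)).
$$

For small $\varepsilon$, the second expression shows that $X\in\mathcal C^*(\mathcal K)$.

Each affine equation of $\mathcal E$ holds at $\phi(\gamma(t))$ for $t$ in an interval. It is then an identity of rational functions, so it also holds at $t=e$. The first expression therefore shows that $X\in\mathcal E$. Hence $X\in H(S)$.

The weights are affine in the encoding variables, so

$$
q=(2-w_1)(w_1-2c+c^2w_2)
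$$

is a quadratic in those variables. At weights $(t,1/t)$ it equals $(2-t)(t-c)^2/t$. Every point of $S$ has zero loss, and thus has weights of this form with $t\in[\frac12,2]$. So $q\ge0$ on $S$, which gives $\langle\widehat q,X\rangle\ge0$.

On the other hand, $\gamma(e)$ has weights $(e,1/e)$, again by identity of rational functions. Since $q(\gamma(c))=0$,

$$
\langle\widehat q,X\rangle=\varepsilon\,\frac{(2-e)(e-c)^2}{e}<0 ,
$$

a contradiction. $\square$
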